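\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\hypersetup{hidelinks}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ud}{U^\star_{\mathrm{det}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The exact price of conditional PAC efficiency\\ in large language model routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much expert usage a distribution-free conditional guarantee forces in model routing.
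For an arbitrary family of conditioning sets, any mass threshold including zero, and every data distribution, the answer is the value of a linear program over all routing rules.
Its constraints come from the brackets of sets that the family shatters almost surely and, at threshold zero, from the inputs that the family isolates.
No valid algorithm goes below this value at any sample size, except with probability at most twice its failure level.
One router, valid at every sample size, converges to it under every distribution.
No complexity, separation or margin condition is needed.
In particular, the families that permit oracle expert usage are the Glivenko--Cantelli families, which may have infinite VC dimension.
Over a finite list of rules, the router nearly matches every valid competitor after the sample size is squared, and the square cannot be improved.
The same program gives the optimal length of prediction sets under restricted conditional coverage.
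\end{abstract}

\section{Introduction}

Many queries sent to a large language model (LLM) can be answered by a cheaper model.
PAC reasoning~\citep{zeng2025pac,yu2026anytime} exploits this by routing between an expert and a fast model while controlling the loss under every distribution.
Its guarantee is an average over inputs, and later work asks for control within groups~\citep{huang2026conditional,aldirawi2026group}.
\citet{zeng2025note} formulate restricted conditional PAC efficiency, which requires control on every set of mass at least $\delta$ in a family $\fX$.
Under a finite VC dimension they give a valid threshold router.
Under separation, margin and small-set conditions, they compare it with a threshold oracle that need not be globally optimal.
They leave richer routing classes open.
Behind their work is a more basic question: how much saving does a given level of conditioning leave?

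In conformal prediction, answers to this question are known at the extremes.
Pointwise guarantees force trivial procedures~\citep{vovk2012conditional,lei2014distribution,tibshirani2026lens}.
Families of low complexity admit useful ones~\citep{barber2021limits,gibbs2025conformal,duchi2025observations}.
\citet{barber2021limits} also find the price of conditioning on all sets of mass at least $\delta$.
Under a stronger validity requirement based on exchangeability, they extend this hardness to families that shatter almost every sample.
In learning theory, \citet{gollakota2023moment} relate testable learning to Rademacher complexity up to a quadratic gap in sample size; see also \citet{dughmi2026relatively} and \citet{bun2026testing}.
To our knowledge, the optimal efficiency for a general family has not been identified, either for routing or for prediction sets.

We identify it for every family and every distribution, subject only to measurability.
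The relevant objects are {\bf shattered brackets}: pairs of sets $B\subseteq D$ such that, on almost every sample, $\fX$ picks out every subset lying between $B$ and $D$.
We show that a valid algorithm must protect every subpopulation inside such a bracket, including those selected by looking at the errors.
We then construct a router showing that these are asymptotically the only constraints when $\delta>0$.
When $\delta=0$, exactly one further constraint appears.
The link between the two directions is a law of large numbers that computes the limit of empirical suprema over an arbitrary family of sets.
It refines the theorem that failure of uniform convergence is witnessed by an almost surely shattered set~\citep{talagrand1987glivenko,talagrand1996glivenko}; see also \citet[Chapter~3]{vapnik1998statistical}.
The Supplementary Material at the end of the paper contains the proofs.

\section{PAC routing}
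\label{sec:setup}

Inputs lie in a standard Borel space $\cX$.
Given an expert $f$, a fast model $\tilde f$, a loss $\ell$ and a target $\epsilon$, put
\[
L=\ind\{\ell(\tilde f(X),f(X))>\epsilon\}.
\]
The models are black boxes and may use sampled decoding.
Thus $Z=(X,L)$ has an arbitrary law $P$ on $\cX\times\{0,1\}$, with input marginal $\mu$.
We write $P\varphi=\int\varphi\,dP$, and $P_n$ for the empirical law of an i.i.d.\ calibration sample $Z_1,\dots,Z_n$.
Functions of $X$ are also regarded as functions of $Z$.

A router is a Borel function $g:\cX\to[0,1]$, giving the probability of calling the expert.
It is deterministic if it takes values in $\{0,1\}$.
Its expert usage is $\mu g$, and its risk at $z=(x,l)$ is
\[
R_g(z)=(1-g(x))\,l.
\]
An algorithm maps the sample, and possibly independent randomness, to a router $\hat g$ in a jointly measurable way.

Let $\fX$ be a nonempty family of Borel sets.
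A pattern $e\in\{0,1\}^k$ is a \emph{trace} on $x_1,\dots,x_k$ if some $A\in\fX$ has $\ind_A(x_i)=e_i$ for all $i$.
Our only assumption on $\fX$ is that, for each $k$, the set $T_k$ of such tuples $(x_i,e_i)_{i\le k}$ is Borel.
This holds for countable families, semialgebraic families, and the family of all Borel sets.

\begin{definition}[Restricted conditional PAC (RCPAC) efficiency]
\label{def:rcpac}
Let $\alpha,\gamma\in(0,1)$ and $\delta\in[0,1)$.
A router $g$ is $(\alpha,\delta)$-\emph{safe} under $P$ if
\[
P[(R_g-\alpha)\ind_A]\le0\qquad\text{for all }A\in\fX\text{ with }\mu(A)\ge\delta.
\]
An algorithm is $(\alpha,\delta,\gamma,\fX)$-RCPAC efficient if, under every $P$, its output is $(\alpha,\delta)$-safe on an event of probability at least $1-\gamma$.
\end{definition}

This is the definition of \citet{zeng2025note}, extended to random losses, randomized routers and $\delta=0$.
At $\delta=0$ it protects every member of $\fX$ that has positive probability.
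An oracle that knows $P$ has usage
\[
U^\circ(P)=\inf\{\mu g: g\text{ is }(\alpha,\delta)\text{-safe under }P\}.
\]

\section{Impossibility below the bracket frontier}
\label{sec:impossibility}

An algorithm does not know $P$, so it may face more constraints than the oracle.
We now describe them.

\begin{definition}[Shattered brackets and isolated inputs]
\label{def:bracket}
Borel sets $B\subseteq D$ form a \emph{shattered bracket} $[B,D]$ if, for every $k$ and $\mu^k$-almost every $(x_1,\dots,x_k)$, every pattern $e$ with
\[
\ind_B(x_i)\le e_i\le\ind_D(x_i),\qquad i\le k,
\]
is a trace.
Let $\cW(P)$ consist of the Borel weights $w(z)\in[0,1]$ such that $\ind_B(X)\le w(Z)\le\ind_D(X)$ almost surely for some shattered bracket.
An input $x$ is \emph{isolated} if, for every $k$, almost surely some $A\in\fX$ contains $x$ and none of $X_1,\dots,X_k$.
The isolated inputs form a Borel set $I$.
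\end{definition}

Each $[A,A]$ with $A\in\fX$ is a shattered bracket.
On $D\setminus B$, a weight may depend on the error indicator $L$.

\begin{definition}[Bracket frontier]
\label{def:frontier}
A router $g$ is \emph{bracket-safe} if
\begin{equation}
P[(R_g-\alpha)w]\le0\qquad\text{for all }w\in\cW(P)\text{ with }Pw\ge\delta,
\label{eq:c1}
\end{equation}
and, in the case $\delta=0$ only,
\begin{equation}
g\ge1-\alpha\qquad\mu\text{-almost everywhere on }I.
\label{eq:c2}
\end{equation}
Let $U^\star(P)$ be the infimum of $\mu g$ over bracket-safe routers.
Let $\Ud(P)$ be the same infimum over deterministic ones.
\end{definition}

\begin{remark}
For deterministic $g$, condition \eqref{eq:c1} has a closed form.
For every shattered bracket with $\mu(D)\ge\delta$, it requires
\begin{equation}
a\le\alpha\max\{\delta,a+b\},\qquad a=P(R_g=1,X\in D),\quad b=P(R_g=0,X\in B).
\label{eq:closed}
\end{equation}
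Indeed, raising $w$ to $\ind_D$ on $\{R_g=1\}$ increases both its mass and its excess risk.
The excess risk is then $a-\alpha Pw$, and $Pw$ ranges over $[a+b,\mu(D)]$.
Failures are thus counted on the outer set, and successes on the inner set.
\end{remark}

\begin{theorem}[Impossibility below the frontier]
\label{thm:lower}
For every $n$, every $(\alpha,\delta,\gamma,\fX)$-RCPAC efficient algorithm and every $P$, the output $\hat g$ is bracket-safe with probability at least $1-2\gamma$.
On this event $\mu\hat g\ge U^\star(P)$, and $\mu\hat g\ge\Ud(P)$ if $\hat g$ is deterministic.
For $\delta=0$, the probability is at least $1-\gamma$.
\end{theorem}

\begin{remark}
Let $\mu$ be nonatomic, let $\delta>0$, and let $\fX$ consist of $\cX$ and all finite sets.
The oracle only needs marginal risk at most $\alpha$.
But $[\emptyset,\cX]$ is shattered, so by \eqref{eq:closed} a deterministic router must have marginal risk at most $\alpha\delta$.
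For the family of singletons and $\delta=0$, every nonatom is isolated, and \eqref{eq:c2} is the familiar pointwise impossibility.
When $\delta>0$, the proof uses only laws supported on points drawn from $P$.
It therefore also applies when $L$ is a fixed function of $X$, as in \citet{zeng2025note}.
\end{remark}

\section{Optimal restricted conditional PAC routing}
\label{sec:router}

We next attain the frontier without knowing $P$ or computing any bracket.
For $\delta>0$, define
\begin{equation}
V_\delta(P_n,g)=\sup_{A\in\fX}\min\bigl\{P_n[(R_g-\alpha)\ind_A],\ P_n\ind_A-\delta\bigr\}.
\label{eq:V}
\end{equation}
Given a list $\cG$ of $K$ routers, set
\[
\eta=\sqrt{\frac{\log(4K/\gamma)}{2n}},
\]
and call $g\in\cG$ \emph{certified} if $V_\delta(P_n,g)<-\eta$.
The {\bf Certified Router} returns a certified $g$ with the smallest $P_ng$, or $g\equiv1$ if there is none.
The slack $\eta$ does not depend on $\fX$, because one violated set is enough to reject an unsafe router.
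\citet[Theorem~3]{barber2021limits} likewise screen sets by empirical mass and obtain validity, in expectation, for arbitrary families.

The main step is to find out which routers pass this test when empirical averages over $\fX$ do not converge uniformly.

\begin{theorem}[Law of large numbers for an arbitrary family]
\label{thm:lln}
Let $Z=(X,Y)\sim P$, where $Y$ takes values in any standard Borel space.
Let $\varphi$ be a bounded Borel function of $Z$ with values in $\R^d$, and let $\Phi:\R^d\to\R$ be Lipschitz.
Then, almost surely and in mean,
\[
\sup_{A\in\fX}\Phi\bigl(P_n[\varphi\ind_A]\bigr)\longrightarrow\max_{w\in\cW(P)}\Phi\bigl(P[\varphi w]\bigr),
\]
and the maximum is attained.
\end{theorem}

Theorem~\ref{thm:lln} shows that all the overfitting in \eqref{eq:V} comes, in the limit, from shattered brackets.
By Theorem~\ref{thm:lower}, every valid algorithm has to pay for these anyway.

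For $\delta>0$, we run the Certified Router on a growing list that is dense among all routers.
For $\delta=0$, we also limit the use of the fast model at inputs that lie in a member of $\fX$ with small empirical mass.
This gives the main result.

\begin{theorem}[Attainment of the frontier]
\label{thm:upper}
For every $\fX$, $\alpha,\gamma\in(0,1)$ and $\delta\in[0,1)$, there is an algorithm that is $(\alpha,\delta,\gamma,\fX)$-RCPAC efficient at every sample size and satisfies
\[
\mu\hat g_n\longrightarrow U^\star(P)\qquad\text{almost surely, for every }P.
\]
There is also an algorithm with deterministic outputs, RCPAC efficient at every sample size, for which $\mu\hat g_n\to\Ud(P)$ almost surely whenever $\mu$ is nonatomic.
\end{theorem}

\begin{remark}
Theorems~\ref{thm:lower} and~\ref{thm:upper} range over all Borel routers, so they answer the question of \citet{zeng2025note} about richer routing classes.
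The convergence is pointwise in $P$, and we claim no rate for it.
At finite sample sizes, we instead compare with the best valid algorithm tailored to $P$.
\end{remark}

\begin{theorem}[Finite-sample comparison with every valid algorithm]
\label{thm:finite}
Let $\cG$ be a list of $K$ routers containing $g\equiv1$.
Let $\gamma\le1/2$ and $0<t<\min\{\alpha,\delta\}$.
\begin{enumerate}
\item[(a)] The Certified Router is $(\alpha,\delta,\gamma,\fX)$-RCPAC efficient.
Suppose that some $(\alpha-t,\delta-t,1/4,\fX)$-RCPAC efficient algorithm, with $m$ observations and outputs in $\cG$, has usage at most $u$ with probability at least $1/2$ under $P$.
If
\[
n\ge\max\Bigl\{4m^2,\ \frac{9\log(4K/\gamma)}{2t^2(\delta-t)^2}\Bigr\},
\]
then the Certified Router has usage at most $u+2\eta$ with probability at least $1-\gamma$ under $P$.
\item[(b)] The order $m^2$ is optimal.
Take $(\alpha,\delta,t,\gamma)=(1/2,1/4,1/8,1/100)$, and let $\cG$ consist of the constants $0$ and $1$.
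For every $k\ge2$, there are a family $\fX$ and a set of laws, each satisfying the hypothesis of (a) with $u=0$ and $m=O(\sqrt k)$, with the following property.
Every $(\alpha,\delta,\gamma,\fX)$-RCPAC efficient algorithm with $n<k$ observations has expected usage above $1/10$ under one of these laws.
\end{enumerate}
\end{theorem}

The square comes from the birthday bound, as it does in the results of \citet{gollakota2023moment} and \citet{dughmi2026relatively} on certified learning.
We now evaluate the frontier in two cases and extend it to prediction sets.

\subsection{Glivenko--Cantelli special case}

The family $\fX$ is $\mu$-Glivenko--Cantelli if $\sup_{A\in\fX}|P_n\ind_A-\mu(A)|\to0$ outer almost surely.

\begin{corollary}[Characterization of oracle usage]
\label{cor:gc}
For fixed $\mu$, the following are equivalent.
\begin{enumerate}
\item[(i)] The family $\fX$ is $\mu$-Glivenko--Cantelli.
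\item[(ii)] For every $\alpha$ and every $P$ with marginal $\mu$, we have $U^\star(P)=U^\circ(P)$ for all but countably many $\delta\in(0,1)$.
\end{enumerate}
If (i) holds and $\mu(I)=0$, then also $U^\star(P)=U^\circ(P)$ at $\delta=0$.
\end{corollary}

\subsection{Local guarantees and limits}

Let $\fX_r$ be the family of closed balls of radius $r>0$ in a metric space $\cX$.
The second case below idealizes neighborhoods defined by the cosine similarity of embeddings.

\begin{corollary}[Fixed-radius local guarantees]
\label{cor:local}
Take $\fX=\fX_r$.
\begin{enumerate}
\item[(a)] If $\cX=\R^d$ and $\mu$ has full support, then $U^\star(P)=U^\circ(P)$ at $\delta=0$.
\item[(b)] Let $\cX$ be the unit sphere of an infinite-dimensional separable Hilbert space, and let $\mu$ vanish on closed affine hyperplanes.
For every $r\in(0,2)$, the VC dimension of $\fX_r$ is infinite.
If $r\ne\sqrt2$, then $U^\star(P)=U^\circ(P)$ for all but countably many $\delta$.
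If $r=\sqrt2$, both frontiers equal those of the family of all Borel sets.
\end{enumerate}
\end{corollary}

\begin{remark}
By part (a), one can protect all balls of radius $r$, however small their probability, and still approach oracle usage.
Part (b) shows that two families of balls with the same VC dimension can lie at opposite extremes.
\end{remark}

\subsection{Prediction sets}

Let $Z=(X,Y)$ with $Y\in\R$, and let $\delta>0$.
A randomized prediction set has inclusion probabilities $c(x,y)\in[0,1]$ and mean length $\Lambda(c)=\iint c(x,y)\,dy\,\mu(dx)$.
Following \citet{barber2021limits}, a method $\hat c$ has $(1-\alpha,\delta,\fX)$-conditional coverage if
\[
\E\,P[(1-\hat c-\alpha)\ind_A]\le0\qquad\text{for all }P\text{ and all }A\in\fX\text{ with }\mu(A)\ge\delta.
\]
Define
\[
\Lambda^\star(P)=\inf\bigl\{\Lambda(c):P[(1-c-\alpha)w]\le0\text{ for all }w\in\cW(P)\text{ with }Pw\ge\delta\bigr\}.
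\]

\begin{corollary}[Optimal length under restricted conditional coverage]
\label{cor:sets}
Every such method has $\E\Lambda(\hat c)\ge\Lambda^\star(P)$ at every sample size.
No sequence of such methods has $\Prob(\Lambda(\hat c_n)\le\lambda)\to1$ for a $\lambda<\Lambda^\star(P)$.
One sequence has $\limsup_n\Lambda(\hat c_n)\le\Lambda^\star(P)$ almost surely, for every $P$.
\end{corollary}

\section{Conclusion}

The asymptotic price of a distribution-free conditional guarantee depends on the conditioning family only through its shattered brackets and its isolated inputs.
Every valid algorithm must respect the resulting constraints, and a single valid router does as well as they allow.
Pointwise impossibility, the hardness of conditioning on all large sets, and oracle efficiency for VC families are cases of this one statement.
The results concern statistical efficiency.
Evaluating \eqref{eq:V} requires optimization over $\fX$, and the frontier for polynomial-time routers remains open.

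\section*{Supplementary Material}

We use the Hoeffding, Chernoff and bounded-differences inequalities, and de Finetti's theorem on standard Borel spaces.
To \emph{mark} observations with a weight $w$ means to attach conditionally independent variables $\xi_i\sim\mathrm{Bernoulli}(w(Z_i))$.

\subsection*{S1. Marks and the proof of Theorem~\ref{thm:lower}}

\begin{lemma}
\label{lem:mark}
A Borel weight $w$ with values in $[0,1]$ belongs to $\cW(P)$ if and only if, for every $k$, its marks $\xi_1,\dots,\xi_k$ are almost surely a trace on $X_1,\dots,X_k$.
\end{lemma}

\begin{proof}
If $w$ lies in a shattered bracket $[B,D]$, then $\ind_B(X_i)\le\xi_i\le\ind_D(X_i)$ almost surely, so the marks are a trace.

Conversely, put $\bar w(x)=\E[w(Z)\mid X=x]$, $B=\{\bar w=1\}$ and $D=\{\bar w>0\}$.
Then $\ind_B(X)\le w(Z)\le\ind_D(X)$ almost surely.
Given the inputs, the marks are independent with means $\bar w(X_i)$.
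Every pattern between $B$ and $D$ therefore has positive conditional probability, and so is a trace for almost every tuple of inputs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We resample from a much larger sample, a device also used by \citet{barber2021limits} and \citet{gollakota2023moment}.
Extend the calibration sample to i.i.d.\ $Z_1,\dots,Z_N$.
If $\delta>0$, put $Q_N=P_N$.
If $\delta=0$, draw further independent inputs $X_1',\dots,X_N'\sim\mu$.
In this case let $Q_N$ be $(1-1/N)P_N$ plus a mass $1/N^2$ at each point $(X_j',1)$.

Let $\cD$ comprise $Z_1,\dots,Z_n$ and the algorithm's randomness, and set
\[
p_N=\Prob(\hat g\text{ is not safe under }Q_N\mid\cD).
\]
The event is measurable, since it involves $\fX$ only through finitely many traces.
When run on $n$ draws from $Q_N$, the algorithm is unsafe under $Q_N$ with probability at most $\gamma$.
With probability tending to one, these draws select distinct indices among $Z_1,\dots,Z_N$.
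Conditionally on this, symmetry shows that the output and $Q_N$ have the same joint law as $(\hat g,Q_N)$.
Hence $\limsup_N\E p_N\le\gamma$, and Fatou's lemma gives
\begin{equation}
\E\liminf_Np_N\le\gamma.
\label{eq:fatou}
\end{equation}

Fix a value of $\cD$ for which $\hat g$ violates \eqref{eq:c1} with a weight $w$.
Mark $Z_{n+1},\dots,Z_N$ with $w$.
By Lemma~\ref{lem:mark}, almost surely some $A_N\in\fX$ realizes the marks.
The unmarked points have total mass $O(n/N)$, so
\[
Q_N[(R_{\hat g}-\alpha)\ind_{A_N}]\to P[(R_{\hat g}-\alpha)w]>0,
\qquad
Q_N\ind_{A_N}\ge\frac1N\sum_{i>n}\xi_i\quad\text{if }\delta>0.
\]
If $\delta=0$, the first relation gives $p_N\to1$.
If $0<\delta<1$, the sum is binomial with success probability $Pw\ge\delta$.
By the central limit theorem, it is at least $\delta N$ with limiting probability at least $1/2$.
Thus $\liminf_Np_N\ge1/2$.

Now let $\delta=0$, and fix a value of $\cD$ for which \eqref{eq:c2} fails.
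With probability tending to one, some $X_j'$ lies in $I\cap\{\hat g<1-\alpha\}$.
Almost surely, each $X_j'\in I$ lies in a member of $\fX$ that contains none of the other $2N-1$ inputs.
Under $Q_N$, the conditional risk on that set is $1-\hat g(X_j')>\alpha$.
Again $p_N\to1$.

Both probability bounds follow from \eqref{eq:fatou} and Markov's inequality.
\end{proof}

\subsection*{S2. Proof of Theorem~\ref{thm:lln}}

Denote the supremum by $S_n$.
Marking with any $w\in\cW(P)$, and using Lemma~\ref{lem:mark} and the strong law, gives $\liminf_nS_n\ge\Phi(P[\varphi w])$ almost surely.
As the $S_n$ are uniformly bounded,
\begin{equation}
\liminf_n\E S_n\ge\sup_{w\in\cW(P)}\Phi(P[\varphi w]).
\label{eq:easy}
\end{equation}
We now construct $w\in\cW(P)$ with $\Phi(P[\varphi w])\ge s^*:=\limsup_n\E S_n$.

\emph{An exchangeable limit of the maximizers.}
For each $n$, let $(\xi_1,\dots,\xi_n)$ be the lexicographically first trace attaining $S_n$.
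Permute the pairs $(Z_i,\xi_i)$ uniformly at random, and let $\Gamma_{n,k}$ be the law of the first $k$ pairs.
This law is exchangeable, has $Z$-marginal $P^k$, and gives probability one to the trace event $T_k$.

The density of $\Gamma_{n,k}$ with respect to the product of $P^k$ and counting measure takes values in $[0,1]$.
By weak compactness in $L^2$ and a diagonal argument, we can choose a subsequence along which $\E S_n\to s^*$ and these densities converge weakly for every $k$.
The limit laws $\Gamma_k$ then satisfy
\[
\Gamma_{n,k}\psi\to\Gamma_k\psi\qquad\text{for every bounded Borel }\psi.
\]
They are therefore consistent and exchangeable, have $Z$-marginals $P^k$, and satisfy $\Gamma_k(T_k)=1$.

\emph{Its components are brackets.}
By Kolmogorov's extension theorem and de Finetti's theorem, $\Gamma_k=\int\nu^k\,\Pi(d\nu)$, where $\Pi$ is a distribution on laws $\nu$ of $(Z,\xi)$.
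For a Borel set $E$, the variable $\nu(Z\in E)$ has mean $P(E)$ and second moment $P(E)^2$ under $\Pi$.
Hence it equals $P(E)$ almost surely.
Taking $E$ in a countable generating algebra shows that $\Pi$-almost every $\nu$ has $Z$-marginal $P$.
Also, $\Pi$-almost every $\nu$ has $\nu^k(T_k)=1$ for all $k$.
For such $\nu$, Lemma~\ref{lem:mark} shows that
\[
w_\nu(z)=\nu(\xi=1\mid Z=z)
\]
belongs to $\cW(P)$.

\emph{The value is preserved.}
Let $\psi_k=\Phi\bigl(k^{-1}\sum_{i\le k}\varphi(Z_i)\xi_i\bigr)$.
The variance bounds for sampling without and with replacement give a constant $C$, depending only on $\varphi$ and $\Phi$, such that
\[
|\E S_n-\Gamma_{n,k}\psi_k|\le\frac C{\sqrt k},
\qquad
|\nu^k\psi_k-\Phi(P[\varphi w_\nu])|\le\frac C{\sqrt k}.
\]
Let $n\to\infty$ along the subsequence, and then let $k\to\infty$.
We obtain $s^*=\int\Phi(P[\varphi w_\nu])\,\Pi(d\nu)$, so some $w_\nu\in\cW(P)$ has value at least $s^*$.

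Together with \eqref{eq:easy}, this shows that the maximum is attained and that $\E S_n$ converges to it.
Changing one observation changes $S_n$ by $O(1/n)$.
The bounded-differences inequality and the Borel--Cantelli lemma give $S_n-\E S_n\to0$ almost surely.
\qed

\subsection*{S3. Three routing lemmas}

For $\delta>0$, write $v_n(g)=\E V_\delta(P_n,g)$.
Theorem~\ref{thm:lln} shows that $v_n(g)$, and almost surely $V_\delta(P_n,g)$, converge to
\begin{equation}
v_\infty(g)=\max_{w\in\cW(P)}\min\{P[(R_g-\alpha)w],\ Pw-\delta\}.
\label{eq:vinf}
\end{equation}
Since $|V_\delta(P_n,g)-V_\delta(P_n,g')|\le P_n|g-g'|$, the maps $v_n$ and $v_\infty$ are $1$-Lipschitz in $L^1(\mu)$.
Moreover,
\begin{equation}
v_\infty(g)\le v_m(g)+m^{-1/2}\qquad\text{for every }m.
\label{eq:subsample}
\end{equation}
To see this, take a maximizing set for a sample of size $n\ge m$, and evaluate it on a random subsample of size $m$.
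Both $(R_g-\alpha)\ind_A$ and $\ind_A$ range in intervals of length one, so each average changes by at most $1/(2\sqrt m)$ in mean absolute value.
Then let $n\to\infty$.

\begin{lemma}[The certificate]
\label{lem:cert}
A fixed router that is not $(\alpha,\delta)$-safe is certified with probability at most $\gamma/(2K)$.
A fixed router with $v_n(g)\le-2\eta$ fails to be certified with probability at most $\gamma/(4K)$.
Finally, $\max_{g\in\cG}|P_ng-\mu g|\le\eta$ with probability at least $1-\gamma/2$.
\end{lemma}

\begin{proof}
Note that $e^{-2n\eta^2}=\gamma/(4K)$.
For an unsafe router, fix one violated set.
Both averages in \eqref{eq:V} have nonnegative mean for this set, and certification requires one of them to be below $-\eta$.
Hoeffding's inequality gives the first claim, and with a union bound it gives the third.
Changing one observation changes $V_\delta$ by at most $1/n$, so the bounded-differences inequality gives the second.
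\end{proof}

In particular, a union bound shows that the Certified Router is RCPAC efficient for every $\fX$.

Fix a countable algebra that generates the Borel sets of $\cX$.
Let $g_1,g_2,\dots$ enumerate the simple functions on this algebra with rational values in $[0,1]$.
In the deterministic case, enumerate only the indicators.
For every $\mu$, this list is $L^1(\mu)$-dense among routers of the same kind.

\begin{lemma}[Strict feasibility]
\label{lem:strict}
Let $g$ satisfy \eqref{eq:c1} at some $\delta>0$, and let $s\in(0,1)$.
Then some $g_j$ has $\mu|g_j-g|\le3s$ and $v_\infty(g_j)<0$.
If $g$ is deterministic and $\mu$ is nonatomic, then $g_j$ can be taken from the deterministic list.
\end{lemma}

\begin{proof}
By density and the Lipschitz property, it suffices to find a router $g'$ of the required kind with $\mu|g'-g|\le2s$ and $v_\infty(g')<0$.

In the randomized case, take $g'=1-(1-s)(1-g)$.
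If $w\in\cW(P)$ and $Pw\ge\delta$, then $P[(R_{g'}-\alpha)w]\le-s\alpha\delta$.
So the minimum in \eqref{eq:vinf} is negative for every $w$.
Because the maximum is attained, $v_\infty(g')<0$.

In the deterministic case, let $P'$ be the law of $(Z,H)$, where $H\sim\mathrm{Bernoulli}(1-s)$ is independent of $Z$.
Let $w\in\cW(P')$ lie in the bracket $[B,D]$ and have $P'w\ge\delta$.
Put
\[
a=P(R_g=1,X\in D),\qquad b'=P'[w\ind\{R_g=0\}].
\]
Consider the weight that equals $\ind_D$ on $\{R_g=1\}$ and $\E[w\mid Z]$ on $\{R_g=0\}$.
It belongs to $\cW(P)$ and has mass $a+b'\ge\delta$.
Hence \eqref{eq:c1} gives $(1-\alpha)a\le\alpha b'$, which forces $b'>0$.
Therefore
\[
P'[(HR_g-\alpha)w]\le(1-\alpha)(1-s)a-\alpha b'\le-s\alpha b'<0.
\]
Let $v_m'$ be defined like $v_m$, with the risk $HR_g$ and the law $P'$.
Theorem~\ref{thm:lln} gives $\lim_mv_m'<0$.
Fix $m$ with $v_m'+m^{-1/2}<0$.

Partition $\cX$ into $M$ cells of mass $1/M$.
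Let $h$ take independent $\mathrm{Bernoulli}(1-s)$ values on the cells, and put $g_h=1-h(1-g)$.
Then $R_{g_h}=hR_g$.
As $M\to\infty$, the $m$ inputs fall in distinct cells with probability tending to one, so $\E_hv_m(g_h)\to v_m'$.
Also $\E_h\mu|g_h-g|\le s$.
Changing $h$ on one cell changes $v_m(g_h)$ and $\mu|g_h-g|$ by at most $1/M$, so both concentrate at their means.
Thus, for large $M$, some $h$ has $v_m(g_h)+m^{-1/2}<0$ and $\mu|g_h-g|\le2s$.
By \eqref{eq:subsample}, we can take $g'=g_h$.
\end{proof}

For $\delta=0$, we use the following analogue of Tukey depth, computed from $m$ observations:
\[
\Delta_m(x)=\inf\{P_m\ind_A:A\in\fX,\ x\in A\},\qquad\inf\emptyset=1.
\]
It is jointly measurable in $x$ and the sample, because $T_{m+1}$ is Borel.
The next lemma controls all small sets with one application of Markov's inequality, in the spirit of \citet{blanchard2007occam}.

\begin{lemma}[Small sets]
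\label{lem:small}
Let $1/m\le\tau\le1$, $\beta\in(0,1)$, $\delta_\tau=\tau/(2e)$ and $S=\{\Delta_m\ge\tau\}$.
With probability at least $1-\beta$, every $A\in\fX$ with $\mu(A)<\delta_\tau$ satisfies
\[
\mu(A\cap S)\le\frac{2^{-\tau m}}{\beta\delta_\tau}\,\mu(A).
\]
\end{lemma}

\begin{proof}
Put $p(x)=\Prob(x\in S)$.
For such a set $A$ and any $x\in A$, Chernoff's bound gives
\[
p(x)\le\Prob(P_m\ind_A\ge\tau)\le\Bigl(\frac{e\mu(A)}\tau\Bigr)^{\tau m}\le2^{-\tau m}\frac{\mu(A)}{\delta_\tau}.
\]
By Fubini's theorem, $\mu(S\cap\{p=0\})=0$ almost surely, and $W=\int_{S\cap\{p>0\}}p^{-1}\,d\mu$ has mean at most one.
Hence $W\le1/\beta$ with probability at least $1-\beta$.
This event does not depend on $A$, and $\mu(A\cap S)\le W\sup_{x\in A}p(x)$.
\end{proof}

\subsection*{S4. Proof of Theorem~\ref{thm:upper}}

We treat the randomized and deterministic cases together, writing $U$ for the relevant frontier.
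The algorithms will have failure level $\gamma_n=\gamma/n^2$.
Theorem~\ref{thm:lower} and the Borel--Cantelli lemma then give $\mu\hat g_n\ge U$ eventually, almost surely.
It remains to prove validity and $\limsup_n\mu\hat g_n\le U$.

\emph{The case $\delta>0$.}
Run the Certified Router on $g_1,\dots,g_n$ at level $\gamma_n$.
By Lemma~\ref{lem:cert}, it is valid, and almost surely all empirical usages are eventually accurate to within $\eta=O(\sqrt{\log n/n})$.
Given a bracket-safe $g$ and $s\in(0,1)$, take $g_j$ from Lemma~\ref{lem:strict}.
Since $V_\delta(P_n,g_j)\to v_\infty(g_j)<0$, this router is eventually certified, almost surely.
Hence $\limsup_n\mu\hat g_n\le\mu g+3s$.
Let $s\to0$ and $\mu g\to U$ along a sequence.

\emph{The case $\delta=0$: construction.}
For $n=1$, return $g\equiv1$.
Otherwise put $m=\lfloor n/2\rfloor$.
Compute $\Delta_m$ from the first $m$ odd-indexed observations, and let $P_m''$ be the empirical law of the even-indexed ones.
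Put $\beta=\gamma_n/(2m)$.
Call an integer $i\in\{1,\dots,m\}$ admissible if
\[
2e\,i^2\,2^{-m/i}\le\alpha\beta.
\]
Every fixed $i$ is admissible for large $n$.
Let $S_i=\{\Delta_m\ge1/i\}$.
Put $\theta_i=\alpha(1-1/i)$ in the randomized case and $\theta_i=0$ in the deterministic case.
For $j\le m$ and admissible $i$, define
\[
g_{j,i}=
\begin{cases}
g_j&\text{on }S_i,\\
\max\{g_j,1-\theta_i\}&\text{off }S_i.
\end{cases}
\]
Certify the pair $(j,i)$ if $V_{1/(2ei)}(P_m'',g_j)<-\eta$, where $\eta$ is computed with sample size $m$, $K=m^2$ and level $\gamma_n$.
Return the certified $g_{j,i}$ with the smallest $P_m''g_{j,i}$, or $g\equiv1$ if there is none.

\emph{Validity.}
By Lemma~\ref{lem:cert}, with probability at least $1-\gamma_n/2$, the router $g_j$ is $(\alpha,1/(2ei))$-safe for every certified pair.
So is $g_{j,i}$, because $g_{j,i}\ge g_j$.
By Lemma~\ref{lem:small}, with probability at least $1-\gamma_n/2$, we have $\mu(A\cap S_i)\le(\alpha/i)\mu(A)$ for all admissible $i$ and all $A\in\fX$ with $\mu(A)<1/(2ei)$.
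For these sets,
\[
P[R_{g_{j,i}}\ind_A]\le\theta_i\mu(A)+\mu(A\cap S_i)\le\alpha\mu(A).
\]
Thus the output is $(\alpha,0)$-safe with probability at least $1-\gamma_n$.

\emph{Usage.}
Put $\Delta_\infty(x)=\sup_k\E\Delta_k(x)$, so that $I=\{\Delta_\infty=0\}$.
The quantity $m\Delta_m(x)$ is superadditive over disjoint blocks of observations.
Applying the strong law to blocks of each fixed size gives $\liminf_m\Delta_m(x)\ge\Delta_\infty(x)$ almost surely, for every $x$.
By Fubini's theorem and the reverse Fatou lemma, almost surely,
\[
\limsup_n\mu(S_i^c\setminus I)\le\mu\{0<\Delta_\infty\le1/i\}.
\]

Let $g$ be bracket-safe at $\delta=0$, and fix $i$ and $s$.
Then $g$ satisfies \eqref{eq:c1} at the threshold $1/(2ei)$.
Lemma~\ref{lem:strict} gives $j$ such that $\mu|g_j-g|\le3s$ and $(j,i)$ is eventually certified, almost surely.
By \eqref{eq:c2}, $\max\{g,1-\theta_i\}\le g+\alpha/i$ almost everywhere on $I$.
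In the deterministic case, this holds because \eqref{eq:c2} forces $g=1$ there.

The candidates are independent of the even-indexed observations, so their empirical usages are again eventually accurate to within $\eta$.
Therefore, almost surely,
\[
\limsup_n\mu\hat g_n\le\mu g+3s+\alpha/i+\mu\{0<\Delta_\infty\le1/i\}.
\]
Let $s\to0$, $i\to\infty$ and $\mu g\to U$ along sequences.
\qed

\subsection*{S5. Proof of Theorem~\ref{thm:finite}}

(a) Validity follows from Lemma~\ref{lem:cert}.
Run the competitor on $Z_1,\dots,Z_m$.
Among $m$ draws from $P_n$, an index repeats with probability at most $m^2/(2n)\le1/8$.
As in S1, the output is therefore $(\alpha-t,\delta-t)$-safe under $P_n$ with probability at least $5/8$.
With probability at least $1/8$, it also has usage at most $u$.
Hence some fixed $g\in\cG$ with $\mu g\le u$ is $(\alpha-t,\delta-t)$-safe under $P_n$ with probability at least $1/(8K)$.

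On this event, each $A\in\fX$ has either $P_n\ind_A-\delta<-t$ or $P_n[(R_g-\alpha)\ind_A]\le-t(\delta-t)$.
So $V_\delta(P_n,g)\le-t(\delta-t)$.
The bounded-differences inequality then forces
\[
v_n(g)\le-t(\delta-t)+\sqrt{\frac{\log(8K)}{2n}}\le-3\eta+\eta.
\]
By Lemma~\ref{lem:cert}, with probability at least $1-\gamma$, the router $g$ is certified and all empirical usages are accurate to within $\eta$.
The output then has usage at most $u+2\eta$.

(b) Take a prime $q\ge100\cdot2^{4k}$, and let $\cX=\{x_0\}\cup(\{1,\dots,4k\}\times\mathbb F_q)$.
Let $\fX$ consist of $\cX$ and the graphs of all polynomials of degree less than $k$.
For $h:\{1,\dots,4k\}\to\mathbb F_q$, let $P_h$ put mass $3/4$ at $x_0$, with $L=0$.
The remaining mass is uniform on the graph of $h$, with $L=1$.
Call $h$ generic if it agrees with every such polynomial at no more than $k$ points.
A uniformly random $h$ is nongeneric with probability at most $\binom{4k}{k+1}/q\le1/100$.
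Our laws are the $P_h$ with $h$ generic.

Under these laws, every polynomial graph has mass at most $1/16$.
If $Q$ is at total variation distance less than $1/16$ from $P_h$, then these graphs have $Q$-mass below $1/8$, and $Q(L=1)<3/8$.
So $g\equiv0$ is $(3/8,1/8)$-safe under $Q$.
Equality to a known law on $d$ points can be tested against total variation distance at least $1/16$, with both error probabilities at most $1/4$, from $O(\sqrt d)$ observations~\citep{valiant2017automatic}.
Apply this test to $P_h$, after merging the points outside its support into one.
Return $0$ on acceptance and $1$ otherwise.
This is the required competitor.

Now take a valid algorithm with $n<k$.
If $h$ is a polynomial of degree less than $k$, safety on its graph requires usage at least $1/8$.
Hence $\E\hat g(X_{n+1})\ge0.99/8$.
The values of a uniformly random such polynomial at any $k$ points are independent and uniform.
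So $(Z_1,\dots,Z_{n+1})$ has the same law whether $h$ is a random polynomial or a random function.
It follows that some generic $h$ has expected usage at least $0.99/8-0.01>1/10$.
\qed

\subsection*{S6. Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:gc}]
Assume (i).
Multiplying a bounded Glivenko--Cantelli class by a fixed bounded measurable function preserves the property~\citep{vaart2000preservation}.
Given $g$ and $w\in\cW(P)$, mark the sample with $w$ and let $A_n\in\fX$ realize the marks.
Uniform convergence and the strong law give
\[
\mu(A_n)\to Pw,\qquad P[(R_g-\alpha)\ind_{A_n}]\to P[(R_g-\alpha)w].
\]
So every $(\alpha,\delta')$-safe router satisfies \eqref{eq:c1} at each $\delta>\delta'$.
Displaying the threshold, we obtain $U^\circ_\delta\le U^\star_\delta\le U^\circ_{\delta'}$.
Since $U^\circ_\delta$ is monotone in $\delta$, it has only countably many discontinuities, and (ii) follows.
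The same limits show that an $(\alpha,0)$-safe router satisfies \eqref{eq:c1} at $\delta=0$.
This proves the last assertion.

Suppose (i) fails.
By \citet[Theorem~2]{talagrand1987glivenko}, there is a set $F$ with $\mu(F)>0$ such that, for every $k$, almost every tuple in $F^k$ is shattered by $\fX$.
Apply Theorem~\ref{thm:lln} with $Y$ an independent uniform sign, $\varphi=Y\ind_F$, and $\Phi$ the identity.
The limit is $\mu(F)/2>0$.
A weight whose bracket has $\mu(D\setminus B)=0$ has value zero.
Hence some shattered bracket has $\rho=\mu(D\setminus B)>0$.

Let $L\sim\mathrm{Bernoulli}(\alpha)$ be independent of $X$.
Then $g\equiv0$ is safe, so $U^\circ=0$.
The weight $w=\ind_B+L\ind_{D\setminus B}$ has mass at least $\alpha\rho$, and
\[
P[(R_g-\alpha)w]\ge\alpha(1-\alpha)\rho-\alpha\,\mu g.
\]
Thus $U^\star\ge(1-\alpha)\rho$ for all $\delta\le\alpha\rho$, and (ii) fails.
\end{proof}

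\begin{proof}[Proof of Corollary~\ref{cor:local}]
(a) Euclidean balls form a Glivenko--Cantelli family.
Fix $x$, and cover the ball of radius $r$ around $x$ by finitely many balls of radius $r/2$.
Every ball of radius $r$ containing $x$ contains one of these.
A large enough sample meets all of them with positive probability.
So $I=\emptyset$, and Corollary~\ref{cor:gc} applies.

(b) The balls are the caps $\{x:\langle x,c\rangle\ge\kappa\}$ with $\|c\|=1$ and $\kappa=1-r^2/2\in(-1,1)$.
Being a trace is a semialgebraic condition on the Gram matrix, so $T_k$ is Borel.
Take orthonormal $e_0,\dots,e_k$ and put $x_i=\kappa e_0+\sqrt{1-\kappa^2}\,e_i$.
For signs $\sigma_i$, let $c$ be the unit vector along $e_0+s\sum_i\sigma_ie_i$.
Then $\langle x_i,c\rangle=\kappa+s\sigma_i\sqrt{1-\kappa^2}+O(s^2)$.
Taking $s>0$ small shows that these points are shattered.

Let $\kappa\ne0$, and let $c$ range over the closed unit ball, which is compact and metrizable in the weak topology.
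For each $c_0$, including $c_0=0$, the set $\{x:\langle x,c_0\rangle=\kappa\}$ is $\mu$-null.
So $c\mapsto\ind\{\langle x,c\rangle\ge\kappa\}$ is continuous at $c_0$ for almost every $x$.
By dominated convergence, its upper and lower envelopes over a small neighborhood of $c_0$ are arbitrarily close in $L^1(\mu)$.
Compactness gives finite bracketing numbers, and hence the Glivenko--Cantelli property.
Corollary~\ref{cor:gc} applies.

Let $\kappa=0$.
For every $x$, the vectors $x,X_1,\dots,X_k$ are almost surely linearly independent, so hemispheres shatter them.
Thus $[\emptyset,\cX]$ is shattered and $I=\cX$, exactly as for the family of all Borel sets.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
The constraints defining $\Lambda^\star$ are jointly linear in $(c,\alpha)$.
A fixed bounded interval with marginal miscoverage at most $\alpha\delta$ satisfies them.
Hence $\Lambda^\star$ is finite and convex in $\alpha\in(0,1)$, and so continuous.

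Let $w\in\cW(P)$ have $Pw\ge\delta$, and let $\nu$ be the law of a marked observation.
For $s\in(0,1)$, the law $\nu_s=(1-s)\nu+s\,\nu(\cdot\mid\xi=1)$ satisfies $\nu_s\ll\nu$ and $\nu_s(\xi=1)>\delta$.
Draw $N$ pairs from $\nu_s$.
By Lemma~\ref{lem:mark}, almost surely a member of $\fX$ realizes their marks.
Its empirical mass is at least $\delta$ with probability tending to one.
Apply the coverage guarantee to this set and the empirical law of the $N$ observations.
As $N\to\infty$, the $n+1$ resampled indices are distinct with probability tending to one, so
\[
\E_{\nu_s^{n+1}}\bigl[(1-\hat c(Z_{n+1})-\alpha)\xi_{n+1}\bigr]\le0.
\]
Letting $s\to0$ shows that the function $\E\hat c$ is feasible for $\Lambda^\star$.
Tonelli's theorem gives the first claim.

If $G_n=\{\Lambda(\hat c_n)\le\lambda\}$, then $\E[\hat c_n\ind_{G_n}]$ has length at most $\lambda$ and is feasible at level $\alpha+\Prob(G_n^c)$.
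Continuity in $\alpha$ gives the second claim.

For the third, enumerate the simple functions with rational values in $[0,1]$ built from rectangles $C\times J$.
Here $C$ is in the countable algebra and $J$ is a bounded interval with rational endpoints.
These functions are dense in $L^1(P+\mu\otimes\mathrm{Leb})$ among the $c$ of finite length.
Among the first $n$, keep those that vanish for $|y|>n^{1/4}$.
Certify them by \eqref{eq:V}, with risk $1-c$, level $\alpha-1/n$, $K=n$ and $\gamma=1/n^2$.
Return a certified one of least empirical length.
Return $\R$ if there is none or if $n\le1/\alpha$.

By Lemma~\ref{lem:cert}, the expected miscoverage on each set of mass at least $\delta$ is at most $\alpha-1/n+1/n^2\le\alpha$.
By Hoeffding's inequality, almost surely all empirical lengths are eventually accurate to within $2n^{1/4}\eta\to0$.
A function $c$ of finite length that is feasible at a level $\alpha-s$ has a negative limit \eqref{eq:vinf} at level $\alpha$.
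So do all sufficiently close members of the list.
Each of these is eventually certified, since lowering the level by $1/n$ changes \eqref{eq:V} by at most $1/n$.
Letting $s\to0$ and using continuity completes the proof.
\end{proof}

\end{document}
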